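# A Short Proof of the Expansion Move Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Stereo, motion estimation and image restoration can all be posed as a search for a pixel labeling of low energy. For metric energies, Boykov, Veksler and Zabih proved that one minimum cut finds the best expansion move, and that a labeling which no expansion improves is within an explicit factor $2c$ of the optimum. These facts are usually proved by separate computations. We derive both from one identity, obtained by dividing each pairwise penalty between its two pixels. The identity describes a graph whose cut costs equal the energies of the moves. Summed over the regions of an optimal labeling, it gives the factor $2c$. The proof uses no auxiliary nodes, flows or duality.

**Index Terms:** Energy minimization, expansion move, minimum cut, local search, metric labeling, Potts model.

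## 1 Energy minimization by expansion moves

A common problem in early vision is to choose a label, such as a depth or an intensity, for each pixel of an image. Let $\mathcal P$ be a finite set of pixels, $\mathcal N$ a set of unordered pairs of neighbors, and $\mathcal L$ a finite set of at least two labels. We write $p\sim q$ when $\{p,q\}\in\mathcal N$. A labeling $f$ has energy

$$E(f)=E_{data}(f)+E_{smooth}(f)=\sum_{p\in\mathcal P}D_p(f_p)+\sum_{\{p,q\}\in\mathcal N}V_{p,q}(f_p,f_q), \tag{1}$$

where $D_p\ge0$. The first argument of $V_{p,q}$ is the label of $p$, so $V_{p,q}(\alpha,\beta)$ and $V_{q,p}(\beta,\alpha)$ denote the same number. We abbreviate $V_{p,q}$ to $V$, although it may differ from pair to pair.

Throughout, each $V$ is a *semi-metric*: it is symmetric, zero on equal labels and positive on distinct labels. It is a *metric* if, for all labels, it also satisfies

$$V(\beta,\gamma)\le V(\beta,\alpha)+V(\alpha,\gamma). \tag{2}$$

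The spread of the penalties is measured by

$$c=\max_{\{p,q\}\in\mathcal N}\ \frac{\max_{\alpha\ne\beta}V_{p,q}(\alpha,\beta)}{\min_{\alpha\ne\beta}V_{p,q}(\alpha,\beta)}\ \ge 1, \tag{3}$$

with $c=1$ if $\mathcal N$ is empty.

For $S\subseteq\mathcal P$ and $\alpha\in\mathcal L$, let $f^{S,\alpha}$ be the labeling that equals $\alpha$ on $S$ and agrees with $f$ elsewhere. These labelings are the *$\alpha$-expansions* of $f$. We call $f$ a *local minimum* if $E(f)\le E(f^{S,\alpha})$ for all $S$ and $\alpha$.

The main theorem of Boykov, Veksler and Zabih [2] has two parts, which appear there as Corollary 5.5 and Theorem 6.1.

**(A)** *If each $V$ is a metric, then for any $f$ and $\alpha$, one minimum cut computation finds an $\alpha$-expansion of $f$ of least energy.*

**(B)** *If $f$ is a local minimum and $f^*$ is a global minimum, then $E(f)\le2cE(f^*)$.*

Section 2 compares our argument with earlier ones. Section 3 proves the identity, from which Section 4 obtains (A) and Section 5 obtains (B). That completes the proof. Section 6 recovers two related results, and the appendix treats the particular graph used in [2].

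## 2 Related work

Minimum cuts were used to minimize binary energies by Picard and Ratliff [11], and in image restoration by Greig, Porteous and Seheult [3]. To handle expansions, [2] inserts an auxiliary node between neighbors with different labels, and then determines which of its edges a minimum cut can sever. Part (B) is proved there independently, by dividing the energy into terms inside, outside and on the boundary of each region of $f^*$. Kleinberg and Tardos [5, §12.6] give a compact version of both arguments for the Potts model.

Kolmogorov and Zabih [7] removed the auxiliary nodes. They expand each binary pair term into a constant, two linear terms and a product. The product becomes an edge between the pixels, and each linear term becomes an edge to the source or the sink according to its sign. The shortest earlier proof that we know combines this construction for (A) with the counting argument of [2, 5] for (B).

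Komodakis and Tziritas [8] treat the graph and the bound together in a primal-dual framework; see also Kolmogorov [6]. Theirs is the work closest to ours in spirit. Our shares and charges are static analogues of their balance variables and heights, which they keep for every label and update from maximum flows while maintaining invariants. More generally, moving cost from pairs to pixels is the standard device of reparameterization, which goes back to Schlesinger (see [12]).

Our contribution is to state one identity for an *arbitrary* division of the pair costs, so that a single computation serves both parts. Compared with the shortest route above, this removes three steps.

1. There is no sorting of terms by sign and no constant to track. The terminal weights are automatically nonnegative, and cut cost equals energy.
2. There is no second decomposition of the energy for (B).
3. There is no count of how often each term of $E(f)$ occurs in the sum over regions. The charges of the regions add up to exactly $E(f)$.

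We retain from [2] the idea of testing one expansion for each region of $f^*$. Part (B) already had a short proof, so the gain for that part in isolation is modest. The main gain is for the whole theorem: the work done for (A) leaves only a summation to do for (B).

## 3 Overview of the proof

### 3.1 Shares and charges

Fix a labeling $f$. A *split* divides the penalty of each pair of neighbors into two nonnegative *shares*, $s_{pq}$ paid by $p$ and $s_{qp}$ paid by $q$:

$$s_{pq}+s_{qp}=V(f_p,f_q).$$

The *charge* of a pixel is its data cost plus its shares,

$$h_p=D_p(f_p)+\sum_{q\sim p}s_{pq}.$$

Thus $h_p\ge0$ and $\sum_p h_p=E(f)$.

**Lemma 3.1** *For every split, every label $\alpha$ and every $S\subseteq\mathcal P$,*

$$E(f^{S,\alpha})=\sum_{p\notin S}h_p+\sum_{p\in S}D_p(\alpha)+\sum_{\substack{p\in S,\ q\notin S\\ p\sim q}}\big(V(\alpha,f_q)-s_{qp}\big). \tag{4}$$

PROOF: The data terms on the two sides agree. On the right, a pair contributes $0$ if both pixels lie in $S$, and $s_{pq}+s_{qp}=V(f_p,f_q)$ if neither does. If only $p$ lies in $S$, it contributes $s_{qp}+(V(\alpha,f_q)-s_{qp})=V(\alpha,f_q)$. In each case this is its penalty under $f^{S,\alpha}$. ■

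Part (A) will use a split adapted to $\alpha$. Part (B) will use the same split for all labels.

### 3.2 Graph cuts

In a weighted directed graph with source $\sigma$ and sink $\tau$, a *cut* is a set of vertices containing $\sigma$ but not $\tau$. Its *cost* is the total weight of the edges leaving it. If all weights are nonnegative, a cut of minimum cost can be computed in polynomial time [1]. This is the only outside result we use.

## 4 Finding the best expansion move

Given $f$, $\alpha$ and a split, let $\mathcal G$ be the graph on $\mathcal P\cup\{\sigma,\tau\}$ with one kind of edge for each sum in (4).

| edge | weight | for |
|---|---|---|
| $\sigma\to p$ | $h_p$ | $p\in\mathcal P$ |
| $p\to\tau$ | $D_p(\alpha)$ | $p\in\mathcal P$ |
| $p\to q$ | $V(\alpha,f_q)-s_{qp}$ | each ordered pair with $p\sim q$ |

**Theorem 4.1** *The cut $\{\sigma\}\cup S$ of $\mathcal G$ has cost $E(f^{S,\alpha})$. If each $V$ is a metric, the split can be chosen so that all weights are nonnegative.*

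PROOF: The first statement is (4). The second requires $s_{pq}\le V(f_p,\alpha)$ and $s_{qp}\le V(\alpha,f_q)$. By (2), these two limits add up to at least $V(f_p,f_q)$, the amount to be split. So order each pair arbitrarily, let $p$ pay $\min\{V(f_p,f_q),V(f_p,\alpha)\}$, and let $q$ pay the rest. ■

Minimizing over $S$ gives (A).

**Corollary 4.2** *With this split, if $\{\sigma\}\cup S$ is a minimum cut of $\mathcal G$, then $f^{S,\alpha}$ is an $\alpha$-expansion of $f$ of least energy.*

## 5 Optimality of local minima

Since $c\ge1$ and $E_{data}\ge0$, the next theorem with $g=f^*$ gives (B). It does not need the triangle inequality.

**Theorem 5.1** *If $f$ is a local minimum, then $E(f)\le E_{data}(g)+2c\,E_{smooth}(g)$ for every labeling $g$.*

PROOF: Fix any split, say into halves. Insert (4) into $\sum_p h_p=E(f)\le E(f^{S,\alpha})$, cancel the charges outside $S$, and use $s_{qp}\ge0$:

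$$\sum_{p\in S}h_p\ \le\ \sum_{p\in S}\Big(D_p(\alpha)+\sum_{q\sim p,\ q\notin S}V(\alpha,f_q)\Big). \tag{5}$$

Take $S=\{p:g_p=\alpha\}$ and sum over $\alpha$. These sets partition $\mathcal P$, so

$$E(f)\ \le\ E_{data}(g)+\sum_p\ \sum_{q\sim p,\ g_q\ne g_p}V(g_p,f_q)\ \le\ E_{data}(g)+2c\,E_{smooth}(g).$$

In the last step, (3) gives $V(g_p,f_q)\le c\,V(g_p,g_q)$ because $g_p\ne g_q$, and each such pair occurs once from each end. ■

The expansion algorithm of [2] cycles through the labels and accepts the best expansion whenever it lowers the energy. There are finitely many labelings, so it stops. By Corollary 4.2 its output is a local minimum, and by Theorem 5.1 that output is within a factor $2c$ of the optimum.

We never used the symmetry of $V$. The proof therefore also covers the asymmetric penalties mentioned in [2, footnote 2].

## 6 Two further consequences

Neither result in this section is new or needed above. They show that the shorter argument also reaches a companion result of [2] and later strengthenings of (B).

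### 6.1 Swap moves

An *$\alpha$-$\beta$ swap* reassigns the labels $\alpha$ and $\beta$ among the pixels that currently carry one of them.

**Corollary 6.1** (cf. [2, Corollary 4.5]) *For semi-metric penalties, one minimum cut finds an $\alpha$-$\beta$ swap of least energy.*

PROOF: Freeze all other pixels, and absorb each penalty between a frozen pixel and a free pixel into the data term of the free one. Up to a constant, what remains has the form (1) with label set $\{\alpha,\beta\}$. On two labels every semi-metric is a metric, and every labeling is an $\alpha$-expansion of the constant labeling $\beta$. Apply Corollary 4.2. ■

### 6.2 Fractional labelings

A *fractional labeling* gives each pixel a probability distribution $x_p$ on $\mathcal L$. Put

$$d_{pq}=\tfrac12\sum_\alpha|x_p(\alpha)-x_q(\alpha)|,\qquad M_{pq}=\max_{\alpha,\beta}V_{p,q}(\alpha,\beta).$$

We now test the level sets of $x$ in place of the regions of $g$. This device comes from the rounding of Kleinberg and Tardos [4], and was applied to expansions by Lang, Sontag and Vijayaraghavan [9].

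**Theorem 6.2** *If $f$ is a local minimum, then every fractional labeling $x$ satisfies*

$$E(f)\le\sum_{p,\alpha}x_p(\alpha)D_p(\alpha)+\sum_{\{p,q\}\in\mathcal N}\big(2M_{pq}-V(f_p,f_q)\big)\,d_{pq}. \tag{6}$$

PROOF: Split into halves and derive (5) without discarding the terms $-s_{qp}$. Each pair separated by $S$ then contributes at most $M_{pq}-\frac12V(f_p,f_q)$ to the right side. Take $S=\{p:x_p(\alpha)>t\}$ with $t$ uniform in $[0,1]$. This set contains $p$ with probability $x_p(\alpha)$, and separates $p$ from $q$ with probability $|x_p(\alpha)-x_q(\alpha)|$. Take expectations and sum over $\alpha$. ■

In the standard linear programming relaxation of (1), each pair pays its expected penalty under a joint distribution with marginals $x_p$ and $x_q$. The two labels differ with probability at least $d_{pq}$, so the pair pays at least $M_{pq}d_{pq}/c$. Hence $E(f)$ is at most $2c$ times the optimum of the relaxation, a guarantee obtained by duality in [8].

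In the Potts model, $V_{p,q}$ takes a single value $u_{pq}$ on distinct labels. The coefficient of $d_{pq}$ in (6) is then $u_{pq}$ if $f_p\ne f_q$ and $2u_{pq}$ otherwise, and equality holds at $x=f$. So $f$ is a global minimum of this reweighted energy and of its relaxation. This is the structural theorem of [10].

## 7 Conclusions

Once the pair costs are divided among the pixels, the energy after an expansion has the form of a cut. The triangle inequality supplies a division with nonnegative edge weights. At a local minimum, the same formula bounds the charge of every set of pixels, and summing over a partition gives the approximation guarantee.

## Appendix: The graph with auxiliary nodes

Corollary 5.5 of [2] is phrased for a particular undirected graph, which our proof replaces by $\mathcal G$. For completeness we check that wording too. The reasoning here is that of [2], restated for vertex partitions.

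The terminals are $\alpha$ and $\bar\alpha$. Pixel $p$ is joined to $\alpha$ with weight $D_p(\alpha)$, and to $\bar\alpha$ with weight $D_p(f_p)$, or $\infty$ if $f_p=\alpha$. Neighbors with $f_p=f_q$ are joined with weight $V(f_p,\alpha)$. Every other pair of neighbors has an auxiliary node, joined to $p$, $q$ and $\bar\alpha$ with weights $V(f_p,\alpha)$, $V(\alpha,f_q)$ and $V(f_p,f_q)$ respectively.

Let $S$ be the set of pixels on the side of $\bar\alpha$. A cut has finite cost exactly when $S$ contains all pixels already labeled $\alpha$, and every $\alpha$-expansion arises from such an $S$.

For metric $V$, no edge at an auxiliary node outweighs the other two together. It is therefore optimal to place that node with the majority of its three neighbors. A pair of either kind then costs $0$, $V(\alpha,f_q)$, $V(f_p,\alpha)$ or $V(f_p,f_q)$, according as $S$ contains both pixels, only $p$, only $q$ or neither. The edges between pixels and terminals supply the data terms. So the cheapest cut with a given $S$ costs $E(f^{S,\alpha})$, and a minimum cut yields a best expansion. ■
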